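\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title{A short proof of the threshold distribution for the symmetric perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sah and Sawhney determined, up to a polynomially small error, the distribution of the threshold of the symmetric binary perceptron with Gaussian disorder and fixed margin. We give a short proof of their theorem, with any error exponent below $1/6$. Like theirs, it takes as input known inequalities for a function of one variable. Cycle counts and exchangeable pairs are replaced by three explicit second moments and integration by parts.
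\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The margin $\kappa>0$ is an arbitrary constant in all that follows.

\begin{definition}\label{def:model}
Let $G_1,G_2,\ldots$ be independent $\cN(0,I_n)$ vectors. The solution set of the first $t$ constraints is
\[S^t=\{x\in\{\pm1\}^n\colon|\ip{x,G_j}|\le\kappa\sqrt n\text{ for }1\le j\le t\},\]
and the \emph{threshold} is $\tau=\min\{t\ge1\colon S^t=\emptyset\}$.
\end{definition}

The law of $\tau$ is described by the following quantities.

\begin{definition}\label{def:special}
With $Z,Z_1,Z_2$ independent standard Gaussians, set
\[p=\PP[|Z|\le\kappa],\qquad\alpha_c=-\frac{\log2}{\log p},\qquad\mu_2=\frac{\E[Z^2\one_{|Z|\le\kappa}]}{p},\qquad\beta=-\frac{\sqrt{\alpha_c}}{2}(1-\mu_2).\]
For $\gamma\in[0,1]$, let $q(\gamma)$ be the probability that both of $\sqrt{1-\gamma}Z_2\pm\sqrt\gamma Z_1$ lie in $[-\kappa,\kappa]$.
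\end{definition}

It is known that $4\beta^2<1$ (see Lemma~\ref{lem:input}), so the next statement makes sense.

\begin{theorem}\label{thm:main}
Fix $0<\theta<1/6$ and let $Z^\ast\sim\cN(\frac14\log(1-4\beta^2),-\frac12\log(1-4\beta^2))$. If $n$ is large in terms of $\kappa$ and $\theta$, then for every $k$ with $k+\alpha_cn\in\mathbb{Z}$,
\[\bigg|\PP[\tau\le k+\alpha_cn]-\E\exp\bigg(-\frac{e^{Z^\ast}p^k}{2}\bigg)\bigg|\le n^{-\theta}.\]
\end{theorem}

\begin{remark}
With an unspecified exponent $\theta=\theta(\kappa)>0$, this is the main theorem of Sah and Sawhney \cite[Theorem~1.3]{SS}. The only result about the perceptron that we quote is Lemma~\ref{lem:input}. It is a deterministic statement about the function $q$ from \cite{ALS,Alt}, and it is also quoted without proof in \cite{SS}.
\end{remark}

\subsection{Previous work}
Aubin, Perkins, and Zdeborov\'a \cite{APZ} introduced the model and applied the second moment method to it under a numerical hypothesis. That $\tau/n\to\alpha_c$ in probability was shown by Perkins and Xu \cite{PX}, under that hypothesis, and by Abbe, Li, and Sly \cite{ALS}, who proved the required form of it. The latter work treats Rademacher disorder and finds the limit law of the normalized number of solutions by conditioning on weighted cycle counts. Altschuler \cite{Alt} carried the second moment estimate up to $\alpha_c$ and bounded the critical window by $O(\log n)$.

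Sah and Sawhney \cite{SS} stop the process logarithmically many steps before $\alpha_cn$ and observe that the remaining solutions then die almost independently. We keep this step. Most of their paper is spent on a log-normal approximation, with a rate, for the number of solutions at the stopping time. For this they prove a joint central limit theorem for logarithmically many cycle counts by exchangeable pairs, transfer it to two planted models, and compute two truncated and reweighted moments. This is the part that we replace.

We compare the perceptron with a spherical model with quadratic interaction, the spherical Hopfield model. The choice of this model and of its temperature is due to Du, Gong, Huang, and Li \cite{DGHL}, who build on work of Du and Huang \cite{DH}. They treat general even activations, including critical cases far beyond our scope. For the present model their theorem gives a log-normal limit, without a rate, at fixed densities below $\alpha_c$. They estimate the ratio of the two partition functions, which requires inverse moments in planted models. Both this step and their limit theorem for the spherical model use random matrix theory, as does earlier work on spherical integrals \cite{BL,OMH}.

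To analyze the spherical model we differentiate in the temperature, an idea used for spin glasses by Comets and Neveu \cite{CN} and by Guerra and Toninelli \cite{GT}. Our scheme is closest to that of El Alaoui and Jordan \cite{EJ} for spiked rectangular matrices with bounded product priors. They also close the differential equation by two linear relations between overlaps, with cubic errors. They derive the relations and bound the errors by the cavity method and further interpolations.

\subsection{Spherical comparison without denominators}\label{sub:outline}
The proof is short because we never divide by a partition function. Let $X$ be the number of solutions at the stopping time and $W$ the spherical partition function, both scaled to have mean one. We estimate the difference $X-W$ in place of the ratio. Each of $\E X^2$, $\E XW$, and $\E W^2$ is the average of an explicit function of one overlap. The three have the same main term, so $\E(X-W)^2$ is small.

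Likewise, we study the Laplace transform of $W$ and not that of $\log W$. Its derivative in the temperature is an integral over two points of the sphere against \emph{unnormalized} Gibbs weights. Two integrations by parts, one in the disorder and one on the sphere, evaluate this integral up to third moments of overlaps. With unnormalized weights these moments are bounded by the same computation as $\E W^2$. No eigenvalue estimates or cavity arguments are needed.

\subsection*{Organization}
Section~\ref{sec:main} deduces Theorem~\ref{thm:main} from the comparison (Proposition~\ref{prop:compare}) and the log-normal approximation (Proposition~\ref{prop:lognormal}), and reduces the latter to a weighted moment estimate (Lemma~\ref{lem:weighted}). Section~\ref{sec:prelim} collects bounds on pair probabilities and overlaps. Section~\ref{sec:moments} proves Proposition~\ref{prop:compare} and Lemma~\ref{lem:weighted}.

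\subsection*{Notation}
Constants in $O(\cdot)$, $\Omega(\cdot)$, and $\lesssim$ depend only on $\kappa$ and $\theta$, and $n$ is always large. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\mathrm{HS}}$ for the Hilbert--Schmidt norm, and $H(\gamma)=-\gamma\log\gamma-(1-\gamma)\log(1-\gamma)$. Integrals in $dx,dy,dz$ are against the uniform probability measure on the unit sphere of $\RR^n$. Finally, let
\begin{equation}\label{eq:b}
b=1-\mu_2=\sqrt{2/\pi}\,\kappa e^{-\kappa^2/2}/p\in(0,1),\qquad\text{so that}\quad4\beta^2=\alpha_cb^2.
\end{equation}
The second expression for $b$ holds because $(ze^{-z^2/2})'=(1-z^2)e^{-z^2/2}$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

Let $m$ be the largest integer for which $\lambda:=2^{n-1}p^m\ge n^{1/3}$, and put $\alpha=m/n$. Then $\lambda\lesssim n^{1/3}$ and $0<\alpha_c-\alpha\lesssim(\log n)/n$. Let $A$ be the matrix with rows $G_1,\ldots,G_m$, and let $X=|S^m|/(2\lambda)$.

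\begin{definition}\label{def:spherical}
Let $s_\ast=b/(1-b)$. For $0\le s\le s_\ast$ and a unit vector $x\in\RR^n$, set
\[r=\frac{s}{1+s}\in[0,b],\qquad L_x=(1+s)^{m/2}e^{-s|Ax|^2/2},\qquad W=W_s=\int L_x\,dx.\]
\end{definition}

Weighting the law of $A$ by $L_x$ gives the probability measure under which the rows are independent $\cN(0,I_n-rxx^T)$ vectors. At $s=s_\ast$ we have $r=b$, so their variance in the direction $x$ is $\mu_2$. The theorem rests on two estimates.

\begin{proposition}\label{prop:compare}
We have
\begin{align}
\E\sum_{x,y\in S^m,\ x\ne\pm y}\frac{\ip{x,y}^2}{n^2}&\lesssim\frac{\lambda^2}{n},\label{eq:pairs}\\
\E(X-W_{s_\ast})^2&\le\frac1\lambda+O\Big(\frac1n\Big).\label{eq:compare}
\end{align}
\end{proposition}

\begin{proposition}\label{prop:lognormal}
Let $\Lambda(a)=\E\exp(-ae^{Z^\ast})$. Uniformly in $a>0$,
\[|\E\exp(-aW_{s_\ast})-\Lambda(a)|\lesssim a^2n^{-1/2}.\]
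\end{proposition}

The deduction follows \cite[Section~2]{SS}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $t=k+\alpha_cn$ and $a=p^k/2=2^{n-1}p^t$, and let $\eps=(1/6-\theta)/2$. It suffices to show that
\begin{equation}\label{eq:goal}
|\PP[\tau\le t]-\Lambda(a)|\lesssim n^{\eps-1/6}.
\end{equation}

Suppose first that $1/n\le a\le n^\eps$. Then $\ell=t-m$ satisfies $p^\ell=a/\lambda$, so $1\le\ell\lesssim\log n$. Condition on $A$, and let $x^1,\ldots,x^N$ be the elements of $S^m$ with first coordinate $1$, so that $N=\lambda X$. Let $B=(\ip{x^i,x^j}/n)_{i,j\le N}$ and $\eta=\|B-I_N\|_{\mathrm{HS}}$, with $\eta=0$ if $N=0$. The vectors $(\ip{x^i,G_j}/\sqrt n)_{i\le N}$ for $m<j\le t$ are independent with law $\cN(0,B)$. If $\eta\le1/2$ and the eigenvalues of $B$ are $1+e_i$, the Kullback--Leibler divergence satisfies
\[\operatorname{KL}\big(\cN(0,B)^{\otimes\ell}\,\big\|\,\cN(0,I_N)^{\otimes\ell}\big)=\frac\ell2\sum_i\big(e_i-\log(1+e_i)\big)\le\frac{\ell\eta^2}{2}.\]
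By Pinsker's inequality the two laws are within $2\eta\sqrt\ell$ in total variation, and this bound is trivial if $\eta>1/2$. Under the second law the $x^i$ survive independently, each with probability $p^\ell$. Hence
\[\big|\PP[\tau\le t\mid A]-(1-p^\ell)^N\big|\le2\eta\sqrt\ell.\]
By \eqref{eq:pairs}, $\E\eta\lesssim\lambda/\sqrt n\lesssim n^{-1/6}$. Also $p^\ell N=aX$, and for $u\in[0,1]$,
\[0\le e^{-uN}-(1-u)^N\le Ne^{-u(N-1)}u^2/2\le u.\]
It follows that
\[\big|\PP[\tau\le t]-\E e^{-aX}\big|\lesssim n^{-1/6}\sqrt{\log n}+a/\lambda.\]
By \eqref{eq:compare}, replacing $X$ with $W_{s_\ast}$ costs at most $a\E|X-W_{s_\ast}|\lesssim an^{-1/6}$. Proposition~\ref{prop:lognormal} now gives \eqref{eq:goal}.

If $a<1/n$, then $\PP[\tau>t]\le\E|S^t|/2=a$ and $1-\Lambda(a)\le a\E e^{Z^\ast}=a$, so \eqref{eq:goal} holds. If $a>n^\eps$, choose the integer $t'>t$ with $a'=2^{n-1}p^{t'}\in(pn^\eps,n^\eps]$. Then
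\[\Lambda(a)\le\Lambda(a')\le\PP[Z^\ast<-\tfrac\eps2\log n]+\exp(-pn^{\eps/2})\lesssim1/n.\]
The first case gives $\PP[\tau\le t]\le\PP[\tau\le t']\lesssim n^{\eps-1/6}$, and \eqref{eq:goal} holds again.
\end{proof}

\subsection{Reduction to a weighted second moment}\label{sub:reduction}
For unit vectors $x,y$ define the overlaps
\[R=R_{xy}=\ip{x,y},\qquad T=T_{xy}=\ip{Ax,Ay}/n.\]
For a function $h$ of $(A,x,y)$, write
\[Q[h]=\E\iint h\,L_xL_y\,dx\,dy.\]
In particular $Q[\chi(W)]=\E[W^2\chi(W)]$. The next lemma says that, when tested against functions of $W$, the product $nRT$ acts as a constant.

\begin{lemma}\label{lem:weighted}
Let $\chi\in C^1([0,\infty))$ satisfy $|\chi(w)|\le1$ and $|w\chi'(w)|\le1$ for all $w$. Uniformly in such $\chi$ and in $0\le s\le s_\ast$,
\[Q[\chi(W)\,nRT]=v(s)\,Q[\chi(W)]+O(n^{-1/2}),\qquad\text{where}\quad v(s)=\frac{\alpha_c(1-r)^2}{1-\alpha_cr^2}.\]
\end{lemma}

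We use Gaussian integration by parts in the following form. Fix a unit vector $x$ and let $\partial_j=\sum_ix_i\,\partial/\partial A_{ji}$. Then
\begin{equation}\label{eq:derivatives}
\partial_j(Ay)_j=R_{xy},\qquad\partial_jL_y=-sR_{xy}(Ay)_jL_y.
\end{equation}
Applying $\E[(Ax)_jh]=\E[\partial_jh]$ to $h=L_xV_j$ and summing over $j$ gives
\begin{equation}\label{eq:ibp}
(1+s)\,\E[L_x\ip{Ax,V}]=\E\Big[L_x\sum_{j=1}^m\partial_jV_j\Big]
\end{equation}
for any $C^1$ function $V=V(A)\in\RR^m$ that, with its gradient, has polynomial growth. For fixed $n$ the functions $L_x$ and $W$ are bounded, and their derivatives in $A$ and $s$ have polynomial growth. This justifies each use of \eqref{eq:ibp} and each differentiation under the expectation below.

\begin{proof}[Proof of Proposition~\ref{prop:lognormal}]
Let $\phi\in C^2([0,\infty))$. Taking $V=\phi'(W)Ax$ in \eqref{eq:ibp} gives
\[\E\big[L_x\phi'(W)\big(m-(1+s)|Ax|^2\big)\big]=s\,\E\Big[L_x\phi''(W)\int nRT\,L_y\,dy\Big].\]
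Since $\partial_sL_x=L_x(m-(1+s)|Ax|^2)/(2(1+s))$, integration in $x$ yields
\begin{equation}\label{eq:flow}
\frac{d}{ds}\E\phi(W_s)=\frac r2\,Q[\phi''(W)\,nRT].
\end{equation}

We interpolate between $W_{s_\ast}$ and a log-normal variable. Let $\sigma^2(s)=-\frac12\log(1-\alpha_cr^2)$. As $dr/ds=(1-r)^2$, its derivative in $s$ is $rv(s)$. For $u,w\ge0$ and $0\le s\le s_\ast$ put
\[Y_u=e^{\sqrt uZ-u/2},\qquad\psi(u,w)=\E e^{-awY_u},\qquad\Theta(s)=\E\,\psi\big(\sigma^2(s_\ast)-\sigma^2(s),W_s\big).\]
Then $\Theta(s_\ast)=\E\exp(-aW_{s_\ast})$. Also $\Theta(0)=\Lambda(a)$, because $W_0=1$ and $\sigma^2(s_\ast)=-\frac12\log(1-4\beta^2)$.

The variable $Y_u$ has the law of geometric Brownian motion at time $u$, so $\psi_u=\frac12w^2\psi_{ww}$. Together with \eqref{eq:flow} this gives
\[\Theta'(s)=\frac r2\Big(Q[\psi_{ww}\,nRT]-v(s)\,Q[\psi_{ww}]\Big),\]
where $\psi_{ww}$ is evaluated at $(\sigma^2(s_\ast)-\sigma^2(s),W_s)$. Since $e^{-z}\le1$ and $ze^{-z}\le1$ for $z\ge0$, both $|\psi_{ww}|$ and $|w\psi_{www}|$ are at most $a^2\E Y_u^2=a^2e^u$, which is $O(a^2)$ for $u\le\sigma^2(s_\ast)$. Lemma~\ref{lem:weighted} therefore gives $|\Theta'(s)|\lesssim a^2n^{-1/2}$. Integrating over $[0,s_\ast]$ completes the proof.
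\end{proof}

\section{Preliminaries for the moment computations}\label{sec:prelim}

\subsection{Gaussian pair probabilities}
Let $F(\gamma)=H(\gamma)+\alpha_c\log q(\gamma)$. This function is symmetric about $1/2$, and $F(0)=F(1/2)=-\log2$ because $q(0)=p$ and $q(1/2)=p^2$. We quote the following facts. They originate in \cite[Section~4.7]{ALS} and are parts (1), (2), and (4) of \cite[Lemma~3.11]{Alt} at density $\alpha_c$, rewritten using \eqref{eq:b}.

\begin{lemma}[\cite{ALS,Alt}]\label{lem:input}
We have $F''(1/2)=4(4\beta^2-1)<0$. Moreover, there is $\eps_0=\eps_0(\kappa)>0$ such that for all $0\le\gamma_1\le\gamma_2\le1/2$,
\[\max_{[\gamma_1,\gamma_2]}F\le\max\{F(\gamma_1),F(\gamma_2),F(1/2)-\eps_0\}.\]
\end{lemma}

We need the following consequence. The square root gain near $0$ is also used in \cite{Alt}.

\begin{lemma}\label{lem:gap}
For each $\delta\in(0,1)$ there is $c=c(\kappa,\delta)>0$ such that $F(\gamma)\le-\log2-c\sqrt\gamma$ for $0\le\gamma\le(1-\delta)/2$.
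\end{lemma}

\begin{proof}
For small $\gamma>0$, the event that $1<Z_1<2$ and $|\sqrt{1-\gamma}Z_2-\kappa|<\sqrt\gamma$ has probability $\Omega(\sqrt\gamma)$. On this event
\[|\sqrt{1-\gamma}Z_2-\sqrt\gamma Z_1|\le\kappa<\sqrt{1-\gamma}Z_2+\sqrt\gamma Z_1.\]
Hence $q(\gamma)\le p-\Omega(\sqrt\gamma)$. Since $H(\gamma)=o(\sqrt\gamma)$, the claim holds near $0$. Also $F<-\log2$ just to the left of $1/2$, as $F'(1/2)=0$ and $F''(1/2)<0$. By Lemma~\ref{lem:input}, the maximum of $F$ on any compact subinterval of $(0,1/2)$ is therefore less than $-\log2$.
\end{proof}

Next let $f(\rho)=q((1+\rho)/2)/p^2$. Thus $p^2f(\rho)$ is the probability that two standard Gaussians with correlation $\rho$ both lie in $[-\kappa,\kappa]$. By Mehler's formula $f(\rho)=\sum_jh_j^2\rho^j$, where $h_j$ are the coefficients of $\one_{[-\kappa,\kappa]}/p$ in the orthonormal Hermite basis. The odd coefficients vanish, $h_0=1$, $h_2=-b/\sqrt2$, and $\sum_jh_j^2=1/p$. Consequently
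\begin{equation}\label{eq:f}
1\le f(\rho)\le1+b^2\rho^2/2+\rho^4/p\qquad(|\rho|\le1).
\end{equation}

\subsection{Overlaps on the sphere}
For independent uniform unit vectors, $R$ has density $(1-\rho^2)^{(n-3)/2}/c_n$ on $(-1,1)$, where for large real $d$,
\[c_d=\int_{-1}^1(1-\rho^2)^{(d-3)/2}\,d\rho=\frac{\sqrt\pi\,\Gamma((d-1)/2)}{\Gamma(d/2)}=\sqrt{\frac{2\pi}{d}}\,\big(1+O(1/d)\big).\]
Put $\omega(\rho)=(1-\rho^2)^{-mb^2/2}$ and $K=(1-\alpha b^2)^{-1/2}$. Multiplication by $\omega$ changes $n$ in the exponent of the density to $d=n-mb^2\ge(1-4\beta^2)n$. The beta integral therefore gives
\begin{equation}\label{eq:beta}
\begin{aligned}
\iint\omega(R)\,dx\,dy&=\frac{c_d}{c_n}=K+O(1/n),\\
\iint R^4\omega(R)\,dx\,dy&=\frac{c_d}{c_n}\cdot\frac{3}{d(d+2)}\lesssim n^{-2}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:overlaps}
Let $D=|Ay|^2/n-\alpha/(1+s)$. Uniformly in $0\le s\le s_\ast$,
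\[\E W_s^2\le K+O(1/n),\qquad Q\big[|R|^3+|T|^3+|D|^3\big]\lesssim n^{-3/2}.\]
\end{lemma}

\begin{proof}
Fix $x\ne\pm y$ and let $B$ be their $2\times2$ Gram matrix. A Gaussian integral gives
\[\E L_xL_y=(1+s)^m\det(I_2+sB)^{-m/2}=(1-r^2R^2)^{-m/2}\le\omega(R),\]
since $(1-R^2)^{b^2}\le1-b^2R^2\le1-r^2R^2$. By \eqref{eq:beta} we obtain $Q[1]=\E W_s^2\le K+O(1/n)$ and $Q[R^4]\lesssim n^{-2}$.

Under the probability measure with density $L_xL_y/\E L_xL_y$, the $m$ pairs $((Ax)_j,(Ay)_j)$ are independent centered Gaussians with covariance
\[B(I_2+sB)^{-1}=(1+s)^{-1}I_2+O(|R|).\]
Under this measure $T$ and $D$ thus have mean $O(|R|)$. Their fourth central moments are $O(n^{-2})$, since each is, up to a shift, $1/n$ times a sum of $m$ independent variables with bounded fourth moments. Hence
\[Q[T^4+D^4]\lesssim Q[R^4+n^{-2}]\lesssim n^{-2}.\]
H\"older's inequality and $Q[1]\lesssim1$ give the third moment bounds.
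\end{proof}

\section{Moment computations}\label{sec:moments}

\subsection{Three second moments}
Lemma~\ref{lem:overlaps} bounds $\E W_{s_\ast}^2$ from above. It remains to bound $\E X^2$ from above and $\E XW_{s_\ast}$ from below.

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
Let $\xi$ be the average of $n$ independent uniform signs. Then $\E X^2=\E f(\xi)^m$, and the left side of \eqref{eq:pairs} equals $4\lambda^2\E[\xi^2f(\xi)^m\one_{|\xi|<1}]$. Fix $\delta\in(0,1)$ so small that $\nu_0=4\beta^2+2\alpha_c\delta^2/p<1$. We consider three ranges of $\xi$.

The values $\xi=\pm1$ contribute $2^{1-n}p^{-m}=1/\lambda$ to $\E f(\xi)^m$.

If $\rho$ is a value of $\xi$ with $\delta<|\rho|<1$, then $\gamma=(1-|\rho|)/2\ge1/n$. Using $f\ge1$, $m\le\alpha_cn$, and Lemma~\ref{lem:gap},
\[\PP[\xi=\rho]f(\rho)^m\le2^{-n}e^{nH(\gamma)}\big(q(\gamma)/p^2\big)^{\alpha_cn}=2^ne^{nF(\gamma)}\le e^{-c\sqrt n}.\]
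These values contribute at most $ne^{-c\sqrt n}$ in total.

If $|\xi|\le\delta$, then \eqref{eq:f} and the inequality $e^{u+u'}\le e^u+u'e^{u+u'}$ give
\[f(\xi)^m\le e^{\nu_0n\xi^2/2},\qquad f(\xi)^m\le e^{mb^2\xi^2/2}+\frac{m\xi^4}{p}e^{\nu_0n\xi^2/2}.\]
For $0\le\nu<1$ we have
\[\E e^{\nu n\xi^2/2}=\E\cosh^n\big(Z\sqrt{\nu/n}\big)\le\E e^{\nu Z^2/2}=(1-\nu)^{-1/2}.\]
Taking $\nu=\alpha b^2$ shows that $\E e^{mb^2\xi^2/2}\le K$. Taking $\nu=(1+\nu_0)/2$ shows that $\E[\xi^{2j}e^{\nu_0n\xi^2/2}]\lesssim n^{-j}$ for $j=1,2$. Summing over the ranges proves \eqref{eq:pairs}, and also
\begin{equation}\label{eq:XX}
\E X^2\le K+1/\lambda+O(1/n).
\end{equation}

Now let $s=s_\ast$. Under the weight $L_y$, the projection of a row on a unit vector $x$ has law $\cN(0,1-bR_{xy}^2)$. For uniform $y$ the law of $R_{xy}$ does not depend on $x$. Summing over the points of the cube, scaled to unit length, we get
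\[\E XW_{s_\ast}=\iint g(R)^m\,dx\,dy,\qquad g(\rho)=\frac1p\,\PP\bigg[|Z|\le\frac{\kappa}{\sqrt{1-b\rho^2}}\bigg].\]
By \eqref{eq:b}, the derivative of $u\mapsto\PP[|Z|\le\kappa u]/p$ at $u=1$ is $b$. Thus $g(\rho)=1+b^2\rho^2/2+O(\rho^4)$, and so
\[g(\rho)(1-\rho^2)^{b^2/2}\ge1-C\rho^4\]
near $0$ for some $C=C(\kappa)$. The left side is nonnegative, so after increasing $C$ this holds on all of $(-1,1)$. Bernoulli's inequality gives $g(\rho)^m\ge(1-Cm\rho^4)\omega(\rho)$, and \eqref{eq:beta} then yields
\begin{equation}\label{eq:XW}
\E XW_{s_\ast}\ge K-O(1/n).
\end{equation}
Expanding the square and using \eqref{eq:XX}, \eqref{eq:XW}, and Lemma~\ref{lem:overlaps} proves \eqref{eq:compare}.
\end{proof}

\subsection{The weighted second moment}
We finish with the two integrations by parts.

\begin{proof}[Proof of Lemma~\ref{lem:weighted}]
We find two linear relations among
\[J_0=Q[\chi(W)],\qquad J_1=Q[\chi(W)\,nR^2],\qquad J_2=Q[\chi(W)\,nRT].\]
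Both involve the error term $Q[\chi(W)\,nR^2D]$. It is $O(n^{-1/2})$ by Lemma~\ref{lem:overlaps}, as $R^2|D|\le|R|^3+|D|^3$.

First take $V=\chi(W)L_yAy$ in \eqref{eq:ibp}. By \eqref{eq:derivatives},
\[\sum_j\partial_jV_j=\chi(W)L_yR_{xy}\big(m-s|Ay|^2\big)-sn\chi'(W)L_y\int R_{xz}T_{yz}L_z\,dz,\]
and $m-s|Ay|^2=n(\alpha/(1+s)-sD)$. Multiplying \eqref{eq:ibp} by $R_{xy}$ and integrating in $x$ and $y$ gives
\[(1+s)J_2=\frac{\alpha J_1}{1+s}-sn\,\E\Big[\chi'(W)\iiint R_{xy}R_{xz}T_{yz}\,L_xL_yL_z\,dx\,dy\,dz\Big]+O(n^{-1/2}).\]
In the triple integral use $|R_{xy}R_{xz}T_{yz}|\le|R_{xy}|^3+|R_{xz}|^3+|T_{yz}|^3$. Each summand omits one of the three points, and integrating out that point produces a factor $W$. Since $|W\chi'(W)|\le1$, the expectation has absolute value at most $Q[2|R|^3+|T|^3]\lesssim n^{-3/2}$. As $1/(1+s)=1-r$, we conclude that
\begin{equation}\label{eq:first}
J_2=\alpha(1-r)^2J_1+O(n^{-1/2}).
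\end{equation}

Next fix $A$ and $x$. As a function of $y$ on the sphere, $R^2$ has gradient $2R(x-Ry)$ and Laplacian $2(1-nR^2)$. The derivative of $L_y$ along the tangent vector $x-Ry$ is $-s(nT-R|Ay|^2)L_y$. Green's identity on the sphere gives
\[\int(1-nR^2)L_y\,dy=s\int\big(nRT-R^2|Ay|^2\big)L_y\,dy.\]
Substitute $s|Ay|^2=n(\alpha r+sD)$, multiply by $\chi(W)L_x$, and average over $x$ and $A$. This gives
\begin{equation}\label{eq:second}
J_0=(1-\alpha r)J_1+sJ_2+O(n^{-1/2}).
\end{equation}

Since $s(1-r)^2=r(1-r)$, inserting \eqref{eq:first} into \eqref{eq:second} yields $J_0=(1-\alpha r^2)J_1+O(n^{-1/2})$. Here $1-\alpha r^2\ge1-4\beta^2>0$, so \eqref{eq:first} becomes
\[J_2=\frac{\alpha(1-r)^2}{1-\alpha r^2}J_0+O(n^{-1/2}).\]
Finally $|J_0|\le Q[1]\lesssim1$ and $\alpha_c-\alpha\lesssim(\log n)/n$, so we may replace $\alpha$ by $\alpha_c$.
\end{proof}

\end{document}
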